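# Safe Policies by Reward Adjustment: Nearly Tight Dimension-Free Call Bounds under $L_1$ Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning in an inaccurate simulator can be made safe by penalizing the rewards and leaving the dynamics alone. We determine how many planning steps this approach needs to match the robust MDP with state-action rectangular $L_1$ uncertainty. A method sees the simulator only through a planner, which accepts any reward function, and through one-step Bellman backups. Both have finite precision, and we seek bounds on the number of calls that do not depend on the number of states.

For horizon $H=1/(1-\gamma)$, we give a method that makes $\widetilde O(\sqrt H)$ calls for every error function, whereas backups alone need $\Omega(H)$. The exponent is optimal. Every safe method with $o(\sqrt H)$ calls, even a randomized one, is likely to make no improvement on some very large instance where the robust MDP certifies a gain of order $H$. If the simulator has a failure state, relative accuracy $\varepsilon\ge H^{-1/2}$ takes $\widetilde\Theta(1/\varepsilon)$ calls. If the planner also accepts every smaller discount factor, $H^{o(1)}$ calls suffice for inverse-polynomial accuracy.

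## 1 Introduction

An organization that has followed one strategy for a long time usually knows how well it performs, and has enough records to fit a simulator. It will adopt a policy optimized in that simulator only if it is assured that results will not get worse. Chow, Petrik and Ghavamzadeh [1] proposed several ways to give this assurance, and ranked them by *complexity* and *conservatism*.

Their cheapest method subtracts a penalty from the rewards and calls an ordinary planner once. This device is now common in offline reinforcement learning [2], since it leaves both the simulator and the planner intact. Their next method solves a robust MDP (RMDP) [3, 4], which is less conservative but needs a different solver. The ranking compares particular algorithms and does not say whether the trade-off is inherent. Can penalties that are refined over several calls be as good as the RMDP, and how many calls does this take?

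We answer these questions assuming that 1) the system is a finite discounted MDP; 2) a known function bounds the $L_1$ error of each simulated transition; 3) the return of a baseline policy is known; and 4) the simulator is available only through a planner and one-step backups. Section 3 gives the methods, and Section 4 gives the lower bounds. Table 1 summarizes both.

| Access to the simulator | Sufficient calls | Necessary calls |
|---|---|---|
| Backups only | $\widetilde O(H)$ [3, 4] | $\Omega(H)$ |
| Backups and reward adjustment | $\widetilde O(\sqrt H)$ | $\Omega(\sqrt H)$ |
| The same, with a failure state and $\varepsilon\ge H^{-1/2}$ | $\widetilde O(1/\varepsilon)$ | $\Omega(1/\varepsilon)$ |
| The planner also accepts horizons down to $h$ | $\sqrt h\,H^{o(1)}$ | $\Omega(\sqrt h)$ |

*Table 1: Calls needed to match the RMDP to relative accuracy $\varepsilon$, uniformly over the number of states. Except in the third row, $\varepsilon<1/7$ is fixed.*

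The closest earlier algorithm is operator splitting value iteration [5]. It repeatedly plans in an approximate model with corrected rewards, and its sup-norm guarantee requires a model error below about $1-\gamma$. Our methods have no such restriction. Robustness is known to act as a value-dependent penalty [6], but the exact penalty depends on the unknown solution. Lower bounds for backups alone are known for methods that satisfy a span condition [7, 8].

For explicitly given $L_1$ RMDPs, there are strongly polynomial algorithms at a fixed discount [9] and polynomial algorithms at every discount [10]. Their iteration bounds grow with the number of states. Our results count calls rather than running time, and concern state spaces too large for such bounds to be useful.

## 2 Preliminaries

An MDP has finite sets of states $\mathcal X$ and actions $\mathcal A$, rewards $|r|\le R_{\max}$, an initial distribution $p_0$ and a discount $\gamma\in(0,1)$. We write $z=(x,a)$, $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$. The return of a stationary policy $\pi$ under transitions $P$ is $\rho(\pi,P)$. The true and simulated transitions are $P^\star$ and $\widehat P$. Unmarked norms are sup norms, and inequalities between vectors hold in every coordinate.

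**Assumption 1.** For a known function $e$, the true transitions lie in
$$\mathcal U=\{P:\ \|P_z-\widehat P_z\|_1\le e(z)\text{ for all }z\}.$$

As in [1], $P_z$ need not have the same support as $\widehat P_z$. The baseline $\pi_B$ has known return $\rho_B=\rho(\pi_B,P^\star)$, and $\pi$ is *safe* if $\rho(\pi,P^\star)\ge\rho_B$.

Let $\sigma_z(V)=\min_{P\in\mathcal U}P_zV$. By robust dynamic programming [3, 4], the operator $\mathcal TV(x)=\max_a\{r_z+\gamma\sigma_z(V)\}$ has a unique fixed point $V^*$, and
$$\rho_R:=\max_\pi\min_{P\in\mathcal U}\rho(\pi,P)=p_0^\top V^*.$$
The worst-case value of a fixed policy $\pi$ is the fixed point of the corresponding operator $\mathcal T^\pi$.

A *method* knows everything except $\widehat P$ and $P^\star$. It may make two kinds of calls.

- A **planner call** takes a reward $\tilde r$ and returns the optimal action-value function of the simulator with that reward. The discount is $\gamma$ unless stated otherwise.
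- A **backup** takes a vector $V$ and returns $\widehat P_zV$ and $\sigma_z(V)$ for all $z$.

At *precision* $\tau>0$, each returned number may be wrong by $\tau$ times the norm of the argument. The errors are adversarial and may depend on earlier calls. All other computation is free. A method is *$\varepsilon$-conservative* if its output always satisfies
$$\rho(\pi,P^\star)\ \ge\ \max\{\rho_B,\ \rho_R-\varepsilon V_{\max}\}.$$
The RMDP method of [1] gives this guarantee with $\varepsilon=0$. We take $\varepsilon\in(0,1]$ and put $L=\ln(8H/\varepsilon)$. The letter $C$ denotes a sufficiently large absolute constant.

Set $\alpha_z=\min\{1,e(z)/2\}$ and
$$G_z(V)=\max\{\xi^\top V:\ 0\le\xi\le\widehat P_z,\ \mathbf 1^\top\xi=\alpha_z\}.$$
The following description of the backup is standard.

**Lemma 1.** We have $\sigma_z(V)=\widehat P_zV-G_z(V)+\alpha_z\min V$. Moreover, $G_z(V+c)=G_z(V)+\alpha_zc$ for constants $c$, and $V\le V'$ implies $0\le G_z(V')-G_z(V)\le\widehat P_z(V'-V)$. ***(Appendix A.1)***

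Thus one backup evaluates $G$. A *trimmed operator* with reward $q$, discount $\beta$ and horizon $H_T=1/(1-\beta)$ is a map
$$TV(x)=\max_a\{q_z+\beta(\widehat P_zV-G_z(V))\}.$$
Let $T_m$ be the trimmed operator with $q=r+\gamma\alpha m$ and $\beta=\gamma$. Then $\mathcal TV=T_{\min V}V$.

Call a map $F$ *$\beta$-monotone* if it preserves order and $F(V+c)\le FV+\beta c$ for $c\ge0$. Trimmed operators have this property by Lemma 1. Such a map is a $\beta$-contraction, and we denote its fixed point by $V_F$. Every *subsolution* $Y\le FY$ lies below $V_F$, and every *supersolution* $Y\ge FY$ lies above it. An approximate subsolution can be repaired:
$$Z\le TZ,\quad\|Y-Z\|\le\eta\quad\Longrightarrow\quad Y-2H_T\eta\ \text{ is a subsolution of }T.\tag{1}$$
Indeed, $T(Y-c)\ge Y-2\eta-\beta c$, which equals $Y-c$ for $c=2H_T\eta$.

## 3 Computing Safe Policies by Reward Adjustment

The obvious approach is to compute the penalty $G(V)$ from the current value estimate, plan with it, and repeat. However, an error in $V$ changes the penalty at every step of a trajectory, so the planner can magnify it by a factor of order $H\|e\|$. We first stabilize this iteration, and then build two more general solutions on it.

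### 3.1 Solution based on Repeated Reward Adjustment

Fix a trimmed operator $T$ and a subsolution $Z$. For $s>0$, let $\psi_s(t)=s\exp(t/s)$ when $t\le0$, and $\psi_s(t)=s+t$ otherwise. For a parameter $\theta>0$, we replace the increment of the penalty by
$$u_z(V)=\beta\,\psi_{\alpha_z\theta}\big(G_z(V)-G_z(Z)\big),$$
with $u_z=0$ when $\alpha_z=0$. The sensitivity of $u_z$ to $V$ is at most $u_z/\theta$. A policy that the planner finds attractive pays a small total penalty, so its total sensitivity is small too.

> **Algorithm 1: Repeated reward adjustment**
>
> **Input:** $T$, $Z$, a scale $\Gamma>0$ and an accuracy $\varepsilon$.
>
> 1. Set $\theta=\varepsilon\Gamma/(2\ln(3H_T))$, $\kappa=\theta/(24\Gamma)$, $B=Z+2\Gamma$, $Y_0=Z-\Gamma$ and $c_0=2$.
> 2. For $j=0,1,\dots$, while $c_j>\varepsilon/(18H_T)$:
>    - Compute the optimal value $U_j$ of the simulator with reward $q-\beta G(Z)-u(Y_j)$ and discount $\beta$, erring upward.
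>    - Set $c_{j+1}=(1-\kappa)c_j$ and $Y_{j+1}=\max\{Y_j,\ U_j-c_{j+1}(B-U_j)\}$.
> 3. Return $Y_j-\varepsilon\Gamma/3$.

For the problem with the modified penalty, planning with a lower estimate gives an upper estimate. Extrapolating away from the ceiling $B$ turns this into a better lower estimate, in the spirit of MacQueen's bounds [11].

**Lemma 2.** Suppose that $0\le TZ-Z\le\Gamma/H_T$, and that each $U_j$ is computed with an error in $[0,\kappa\varepsilon\Gamma/(54H_T)]$. Then Algorithm 1 makes $O(\varepsilon^{-1}\ln^2(3H_T/\varepsilon))$ calls and returns a subsolution $Y$ of $T$ with $V_T-Y\le\varepsilon\Gamma$. ***(Appendix A.2)***

A *failure state* is a state that is absorbing in the simulator and has reward $-R_{\max}$ under every action. When one exists, a single run of Algorithm 1 is enough.

**Theorem 1.** Suppose that Assumption 1 holds, the simulator is known to have a failure state, and $\tau\le\exp(-CL)$. Then there is a deterministic $\varepsilon$-conservative method that makes $O(L^2/\varepsilon)$ calls. ***(Appendix A.3)***

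The horizon enters this bound only through $L$. Without a failure state, we must also find $\min V^*$, and our search for it needs much greater accuracy.

### 3.2 Combining Planner Calls and Backups

Algorithm 1 converts a small Bellman residual into a small error. Backups can convert in the opposite direction, through the anchoring idea of Halpern [12] (see also [8]). We alternate the two.

> **Algorithm 2: Halving the error**
>
> **Input:** $T$, a subsolution $Y$ with $V_T-Y\le\Delta$, and $K\in[1,H_T]$.
>
> 1. Put $\ell=H_T/K$ and $T'V=(\ell\,TV+Y)/(\ell+1)$.
> 2. Compute $V_{T'}$ to within $\Delta/(12H_T^2)$, and apply (1) to obtain a subsolution $Z$ of $T$.
> 3. Run Algorithm 1 with $\Gamma=2K\Delta$ and accuracy $1/(4K)$.

Step 2 takes about $H_T/K$ backups, and Step 3 takes about $K$ calls of each kind. An outer bisection finds $\min V^*$.

**Theorem 2.** Suppose that Assumption 1 holds and $\tau\le\exp(-CL)$. For every $K\in[1,\sqrt H]$, there is a deterministic $\varepsilon$-conservative method that makes
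$$O(KL^4)\ \text{planner calls}\qquad\text{and}\qquad O(HL^4/K)\ \text{backups}.$$
In particular, $O(\sqrt H\,L^4)$ calls suffice in total. ***(Appendix A.4)***

These bounds do not depend on $\mathcal X$, $\mathcal A$ or $e$. Every planner call uses the original transitions and the original discount.

### 3.3 Solution based on Shorter Planning Horizons

The operator $T'$ is itself a trimmed operator, with a shorter horizon. If the planner accepts that horizon, Step 2 can be carried out recursively.

**Theorem 3.** Suppose that Assumption 1 holds and $\tau\le\exp(-CL^2)$. Let the planner accept every discount in $[1-1/h,\gamma]$, where $1\le h\le H$. Then there is a deterministic $\varepsilon$-conservative method whose number of calls is at most
$$\sqrt h\;L^{O(1)}\exp\!\big(O(\sqrt{\ln H\,\ln L})\big).$$
For $\varepsilon\ge H^{-O(1)}$, this is $\sqrt h\,H^{o(1)}$. ***(Appendix A.5)***

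## 4 Comparison with Arbitrary Methods

The next two results cover every method in the model of Section 2. The method may randomize, adapt to earlier answers, and design its rewards by arbitrary nonlinear computations over all states.

**Theorem 4.** Let $\tau>0$ and $1\le h\le H$. Consider a method that makes at most $k$ planner calls, with discounts in $[1-1/h,\gamma]$, and at most $b$ backups, whatever the number of states. Suppose that its output is safe with probability at least $1-\delta$ on every instance satisfying Assumption 1. If
$$(k+1)(b+1)\le h/1000,$$
then there is an instance with two actions and a constant error function, together with admissible answers, such that:

- the RMDP certifies a large gain, $\rho_R\ge\rho_B+V_{\max}/7$;
- with probability at least $0.9-\delta$, the method's policy has true return exactly $\rho_B$.

***(Appendix A.6)***

With $h=H$, this matches the whole trade-off in Theorem 2 up to logarithms. With $k=0$ as well, it shows that backups alone need $\Omega(H)$ calls. For general $h$, it matches Theorem 3 up to a factor $H^{o(1)}$.

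The reason is that the robust value forgets distant rewards quickly, while a planner call forgets them only at the rate of its discount. Along a path in the simulator, $k$ planner calls behave like a reversible automaton whose memory grows by $O(k/h)$ bits per step. To verify safety, the automaton must record a new bit every $O(b)$ steps, and it cannot erase the old ones. We adapt an entropy argument that Nayak [13] used for quantum automata. A hidden random partition, a standard device in oracle lower bounds [14], extends it to arbitrary methods.

The same construction shows that Theorem 1 is nearly optimal.

**Theorem 5.** Let $\tau>0$ and $(k+1)(b+1)\le H/1000$. Consider a method with at most $k$ planner calls at discount $\gamma$ and at most $b$ backups, whatever the number of states. There is an instance with a failure state, together with admissible answers, on which
$$\mathbb E\,\rho(\pi,P^\star)\le\rho_R-\frac{V_{\max}}{5\cdot10^4\,(k+1)}.$$
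***(Appendix A.7)***

## 5 Conclusion

In this access model, the trade-off suggested in [1] is inherent. In general it is a threshold: below order $\sqrt H$ calls a safe method can miss a gain of $V_{\max}/7$, and logarithmic factors more suffice to match the RMDP. With a failure state it is gradual, and up to about $\sqrt H$ calls the conservatism falls roughly in inverse proportion to their number.

The lower bounds do not cover methods that sample trajectories or alter the planner's transitions, as [15] does. They also use state spaces exponential in $k$, so they do not exclude better bounds that depend on $\log|\mathcal X|$. It remains open whether such bounds exist, and whether the factor $H^{o(1)}$ in Theorem 3 can be made polylogarithmic.

## A Proofs

We normalize $R_{\max}=1$. For the upper bounds, it suffices to find a policy $\pi$ and a number $\underline\rho$ with
$$\rho_R-\varepsilon H\le\underline\rho\le\min_{P\in\mathcal U}\rho(\pi,P).\tag{2}$$
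The method then returns $\pi$ if $\underline\rho>\rho_B$, and $\pi_B$ otherwise.

### A.1 Proof of Lemma 1Removing any $\xi$ that is feasible for $G_z$ from $\widehat P_z$, and placing its mass on a minimizer of $V$, gives a feasible row.

Conversely, let $p$ be a feasible row. Then $(\widehat P_z-p)^+$ has mass at most $\alpha_z$. Enlarge it to a vector $\xi\le\widehat P_z$ of mass $\alpha_z$. The vector $p-\widehat P_z+\xi$ is nonnegative and has mass $\alpha_z$, so $pV\ge\widehat P_zV-G_z(V)+\alpha_z\min V$.

The remaining claims hold for each linear function $\xi^\top V$ and pass to the maximum. ∎

### A.2 Proof of Lemma 2

Write $H$ for $H_T$. Put $\bar q=q-\beta G(Z)$ and
$$SV(x)=\max_a\{\bar q_z-u_z(V)+\beta\widehat P_zV\}.$$
The function $\psi_s$ is positive, increasing and 1-Lipschitz. It also satisfies $\psi_s(t)\ge t$ and $(\ln\psi_s)'\le1/s$. By Lemma 1, it follows that $u$ is nonnegative and nondecreasing, $S$ is $\beta$-monotone, and $S\le T$. Moreover, for $c\ge0$,
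$$V'\le V+c\quad\Longrightarrow\quad u(V')\le\exp(c/\theta)\,u(V).\tag{3}$$

**The modified penalty has a small bias.** Let $W=V_S$. Since $S\le T$, it is a subsolution of $T$.

Put $d=\varepsilon\Gamma/2=\theta\ln(3H)$. As $Z\le V_T$, the number $t_z=G_z(V_T)-G_z(Z)$ is nonnegative. For $\alpha_z>0$,
$$\psi_{\alpha_z\theta}(t_z-\alpha_zd)\le t_z+\alpha_z\theta\exp(-d/\theta)\le t_z+d/H.$$
Hence $S(V_T-d)\ge V_T-\beta d-d/H=V_T-d$, and so
$$W\ge V_T-\varepsilon\Gamma/2\ge Z-\Gamma.\tag{4}$$

**The planner map.** Let $\Phi(V)$ be the optimal value of the simulator with reward $\bar q-u(V)$ and discount $\beta$. The map $\Phi$ reverses order, and $\Phi(W)=W$. For every constant $s\ge\Gamma$,
$$\max_a\{\bar q_z+\beta\widehat P_z(Z+s)\}=TZ(x)+\beta s\le Z(x)+s.\tag{5}$$
Thus $\Phi(V)\le Z+\Gamma$ for all $V$. If $V\le W$, then $\Phi(V)\ge W$, so (4) gives
$$\Gamma\le B-\Phi(V)\le3\Gamma.\tag{6}$$

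**The invariant.** Define $E_c(U)=(1+c)U-cB$. We prove by induction that
$$E_{c_j}(\Phi(Y_j))\le Y_j\le W.\tag{7}$$
For $j=0$, this follows from (4) and $E_2(Z+\Gamma)=Z-\Gamma$.

Assume (7), and put $U=\Phi(Y_j)$, $c=(1-2\kappa)c_j$ and $V'=E_c(U)$. Since $c_j/2\le c\le2$, we have $\ln(1+c)\ge c_j/4$. By (6),
$$V'\le Y_j+6\kappa c_j\Gamma=Y_j+\theta c_j/4\le Y_j+\theta\ln(1+c).$$
So (3) gives $u(V')\le(1+c)u(Y_j)$.

At a state $x$, take an action that is optimal for $U$. By its optimality and by (5),
$$U(x)=\bar q_z-u_z(Y_j)+\beta\widehat P_zU,\qquad B(x)\ge\bar q_z+\beta\widehat P_zB.$$
Combining these with weights $1+c$ and $-c$ yields
$$V'(x)\le\bar q_z-(1+c)u_z(Y_j)+\beta\widehat P_zV'\le SV'(x).$$
Therefore $V'\le W$.

The computed vector satisfies $U\le U_j\le U+\kappa c_j\Gamma/3$. Using (6) and $1+c_{j+1}\le3$,
$$E_{c_{j+1}}(U)\le E_{c_{j+1}}(U_j)\le E_{c_{j+1}}(U)+\kappa c_j(B-U)=V'.$$
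Hence $Y_{j+1}\le W$. Also, $Y_{j+1}\ge Y_j$ implies $\Phi(Y_{j+1})\le U$. It follows that $E_{c_{j+1}}(\Phi(Y_{j+1}))\le E_{c_{j+1}}(U_j)\le Y_{j+1}$, which completes the induction.

**Termination.** The loop ends after $O(\kappa^{-1}\ln(36H/\varepsilon))$ rounds, each with one planner call and one backup. At that point, (6) and (7) give
$$0\le W-Y_j\le\Phi(Y_j)-Y_j\le3\Gamma c_j\le\varepsilon\Gamma/(6H).$$
The output is a subsolution by (1). By (4), its error is at most $\varepsilon\Gamma(1/2+1/6+1/3)=\varepsilon\Gamma$. ∎

**Remark on precision.** Every argument of a call has norm $O(M)$, where $M=\|q\|+\|Z\|+\Gamma$. Since $\psi_s$ is 1-Lipschitz, $\Phi(Y_j)$ is obtained with error $O(H\tau M)$. Adding this bound to the answer makes the error one-sided. Thus $\tau\le(\varepsilon/(8H))^C\,\Gamma/M$ suffices.

### A.3 Proof of Theorem 1

A failure state forces $\min V^*=-H$, so $V^*$ is the fixed point of $T=T_{-H}$. For the constant vector $Z=-H$, we have $TZ-Z=\max_ar+1\in[0,2]$. Apply Lemma 2 with $\Gamma=2H$ and accuracy $\varepsilon/4$. This gives $Y\le TY$ with $V^*-Y\le\varepsilon H/2$.

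One more backup gives a greedy policy $\pi$ with $T^\pi Y\ge Y-\varepsilon/2$, where $T^\pi$ uses the actions of $\pi$. Then $Y-\varepsilon H/2$ is a subsolution of $T^\pi$. The worst-case value of $\pi$ is at least $-H$ everywhere, so it is a supersolution of $T^\pi$. Hence (2) holds with $\underline\rho=p_0^\top Y-\varepsilon H/2$. ∎

### A.4 Proof of Theorem 2

**Algorithm 2 halves the error.** Let $Z_0=V_{T'}$. Since $Y\le T'Y$, we have $Y\le Z_0$. The fixed-point equation gives
$$TZ_0-Z_0=(Z_0-Y)/\ell\ge0.$$
Thus $Z_0\le V_T$, and this residual is at most $\Delta/\ell$.

The repaired vector $Z$ is a subsolution within $\Delta/(4H_T)$ of $Z_0$. Therefore
$$0\le TZ-Z\le2\Delta/\ell=\Gamma/H_T,$$
and Lemma 2 returns a subsolution with error at most $\Delta/2$.

Iterating $T'$ from $Y$ carries out Step 2 with $O(\ell\ln(3H_T))$ backups. Step 3 makes $O(K\ln^2(3H_T))$ calls.

**Solving a trimmed operator.** Let $\|q\|\le Q$. The constant vector $-H_TQ$ is a subsolution with error at most $2H_TQ$. So $\lceil\log_2(2H_T/\delta)\rceil$ halvings compute $V_T$ to within $\delta Q$.

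All arguments of calls have norm $O(H_T^2Q)$, and all tolerances are at least $\delta Q/\mathrm{poly}(H_T)$. A precision polynomial in $\delta/H_T$ therefore suffices.

**Finding the minimum value.** Let $V_m$ be the fixed point of $T_m$, and let $m^*=\min V^*\in[-H,H]$. Then $V_{m^*}=V^*$.

For $c\ge0$, we have $T_{m+c}(V_m+c)=V_m+\gamma c$. Hence $V_{m+c}\le V_m+c$, and applying $T_{m+c}$ once more gives
$$V_m\le V_{m+c}\le V_m+\gamma c.$$
So $\chi(m)=\min V_m-m$ decreases at rate at least $1/H$ and vanishes at $m^*$.

Put $\eta=\varepsilon/6$. Bisect $[-H,H]$ by the computed sign of $\chi$, evaluating each $V_m$ to within $\eta/(3H)$. A sign can be wrong only if $|m-m^*|\le\eta/3$, so the current interval stays within $\eta/3$ of $m^*$. After $O(L)$ steps its length is at most $\eta/3$. Evaluating $V_m$ at a point of this interval gives $V$ with $\|V-V^*\|\le\eta$.

**The policy.** A backup with error at most $\eta$ gives a greedy policy with $\mathcal T^\pi V^*\ge V^*-4\eta$. Its worst-case value is at least $V^*-4H\eta$. Thus (2) holds with $\underline\rho=p_0^\top V-5H\eta$.

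There are $O(L^2)$ halvings in all. They use $O(KL^4)$ planner calls and $O(HL^3/K+KL^4)$ backups. Since $K\le H/K$, the theorem follows. ∎

### A.5 Proof of Theorem 3

Put $K=\max\{4,\exp\sqrt{\ln H\ln L}\}$. We solve a trimmed operator with $H_T\in[h,H]$ as follows.

- If $H_T<2hK$, use Appendix A.4 with parameter $\sqrt{H_T}$.
- Otherwise, use Algorithm 2 with parameter $K$, and solve $T'$ recursively.

In the second case $\ell\ge2h$, and
$$H_{T'}=\frac{\ell+1}{1+1/K}\in[h,\ 2H_T/K].$$
So every discount used is allowed. As $K/2\ge\sqrt K$, the depth of the recursion is at most $d=2\sqrt{\ln H/\ln L}$.

Each level increases the reward bound, and tightens the tolerance, by a factor polynomial in $H$. The logarithm of every inverse relative tolerance is therefore at most $\Lambda=O((d+1)L)=O(L^2)$. This also justifies the stated precision.

Each problem generates $O(\Lambda)$ subproblems and makes $O((K+\sqrt{hK})\Lambda^3)$ calls of its own. Including the bisection, the total is at most $\sqrt h\,K\,(O(\Lambda))^{d+4}$, which is the claimed bound. ∎

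### A.6 Proof of Theorem 4

Put $\ell=\lfloor h/(1000(k+1))\rfloor$, so that $\ell>b$. Let $\lambda=(4/5)^{1/\ell}$, and note that
$$\frac1{5\ell}\le1-\lambda\le\frac1{4\ell}.$$
In particular $\lambda<\gamma$. Define $\alpha$ by $\lambda=\gamma(1-\alpha)$, and take $e\equiv2\alpha$.

We choose a large integer $J$ in Step 4, and then let the number of states $n$ tend to infinity. All $o(1)$ terms refer to this limit and are uniform over the method's random seed.

**Step 1: the instances.** Build a tree with root $\bot$ and a reward on each node. The root has reward $0$ and is the *top* of the empty word.

For each binary word $w$ of length $1,\dots,J$, attach a *block* to the top of the word obtained by deleting the last bit of $w$. The block is a path of $16\ell$ nodes. Read away from the root, its rewards are
$$\underbrace{0,\dots,0}_{13\ell},\qquad\underbrace{w_{\rm last},\dots,w_{\rm last}}_{2\ell},\qquad\underbrace{0,\dots,0}_{\ell}.$$
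Its final node is the top of $w$. To this node, also attach the *tail* of $w$, a path of $\ell$ nodes with reward $-1$. The far end of a tail is its *tip*.

Call the non-root nodes *types*. The types in tails of words ending in $0$ are *bad*, and all others are *good*. Write $t^-$ for the parent of $t$ and $d(t)$ for its depth.

Define $R(\bot)=0$ and $R(t)=r(t)+\lambda R(t^-)$. Then $R\ge0$ on blocks, and
$$
\begin{aligned}
(1-\lambda)R&\ge-0.2+0.8^2(1-0.8^2)>0.03&&\text{on good tails},\\
(1-\lambda)R&\le-0.2+0.8^{17}<-1/6&&\text{at bad tips}.
\end{aligned}\tag{8}
$$

The MDP has an initial state $x_0$, an absorbing state $\bot$, and $n$ further states with independent random types. The *fiber* of $t$ is the set of states of type $t$, and the fiber of the root is $\{\bot\}$.

At a state of type $t$, both actions give reward $r(t)$ and lead, in the simulator, to a uniform state in the fiber of $t^-$. If that fiber is empty, they lead to $\bot$. At $x_0$, the baseline action gives reward $-1/7$ and stays there. The other action, *go*, gives reward $0$ and leads to $\bot$.

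Let $\mu$ be uniform on the good types. For a word $v$ ending in $0$, let $\nu_v$ be uniform on its tail, and put
$$\mu_v=(1-\zeta)\mu+\zeta\nu_v,\qquad\zeta=n^{-3/4}.$$
Under either distribution, the fiber of every type in the support has size tending to infinity in probability. The next two statements hold whenever these fibers are nonempty.

*Types drawn from $\mu$.* Take $P^\star=\widehat P$, so that $\rho_B=-H/7$. Extend $R$ by $R(x_0)=0$. It is nonnegative, and every feasible row keeps mass at least $1-\alpha$ on the successor fiber. Hence $R\le\mathcal TR$, and $\rho_R\ge0=\rho_B+H/7$.

*Types drawn from $\mu_v$.* Let $x'$ be a state whose type is the bad tip. Let $P^\star$ keep the baseline row at $x_0$, and replace every other row by $(1-\alpha)\widehat P_z+\alpha\mathbf 1_{x'}$. Again $\rho_B=-H/7$.

The true value of a state of type $t$ is $R(t)+\frac{\gamma\alpha}{1-\lambda}V(x')$. Since $1-\lambda-\gamma\alpha=1/H$, this gives $V(x')=H(1-\lambda)R(x')<-H/6$. The value of *go* is
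$$\Big(1-\frac1{H(1-\lambda)}\Big)V(x')<-\Big(1-\frac{5\ell}H\Big)\frac H6<-\frac H7.$$
So every policy that takes *go* with positive probability is unsafe.

**Step 2: the answers.** Fix the method's random seed. By homogeneity, assume that every argument of a call has norm $1$. We may also assume $\tau\le1$. Put $\eta=\tau/(2H)$.

We define *ideal answers* through a *view* $y_i(t)$, assigned to every type in the tree after call $i$. Initially $y_0(t)=(d(t),r(t))$. We tell the method the view of every state, and call this information the *transcript*.

For call $i$, the *class* $C_i(t)$ is the set of states whose view is $y_{i-1}(t)$. If this set is empty, or $t$ is the root, use $\{\bot\}$. The root has a special fixed view. The answers at $x_0$ and $\bot$ do not depend on the types and are given exactly. The other answers are as follows.

- *Backup with argument $f$.* Set $y_i(t)=(y_{i-1}(t),y_{i-1}(t^-))$. At states of type $t$, answer as if the simulator's row were uniform on $C_i(t^-)$.

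- *Planner call with reward $\tilde r$ and discount $\beta$.* Let $f=\max_a\tilde r(\cdot,a)$, and let $\bar f(t)$ be its mean on $C_i(t)$. Define integers
$$N_i(\bot)=0,\qquad N_i(t)=N_i(t^-)+\Big\lfloor\frac{\bar f(t)}{\eta\beta^{d(t)}}\Big\rfloor.\tag{9}$$
Set $y_i(t)=(y_{i-1}(t),N_i(t^-))$. At a state $x$ of type $t$, answer
$$\tilde r(x,a)+\beta^{d(t)}\Big(\frac{f(\bot)}{1-\beta}+\eta N_i(t^-)\Big).$$

The transcript determines the ideal answers. The transcript before call $i$ determines that call and the whole map $y_i$. By induction, the event of obtaining a given transcript restricts the type of each state separately. Conditional on the transcript, the types are therefore independent, and identically distributed within each class.

In particular, a fiber of given size $s$ is a uniformly random subset of its class. At any threshold, the distribution functions of $f$ on the fiber and on the class differ in expectation by at most $1/(2\sqrt s)$. Integrating over $[-1,1]$ bounds the expected Wasserstein-1 distance between the two distributions by $s^{-1/2}$.

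Both the mean and $G_z(f)$ are integrals of the quantile function, so they are 1-Lipschitz in this distance. Hence the ideal backups have error $o(1)$ in probability. The ideal planner answer would be exact if (9) used fiber means without rounding. Its error is thus at most $H(\eta+o(1))$.

With probability $1-o(1)$, all ideal answers are therefore admissible. The actual oracle gives the ideal answer when it is admissible, and the exact answer otherwise. At a cost of $o(1)$ in probability, we may analyze the ideal answers.

**Step 3: the calls act reversibly.** Fix a final transcript. Let $b_i<\ell$ be the number of backups among the first $i$ calls.

For a nonempty word $w$, let $s_0,\dots,s_\ell$ be the last $\ell+1$ nodes of its block. Its *signature* is the integer vector
$$\Sigma(w)=\big(N_i(s_{b_i})\big)_{i\text{ a planner call}}.$$

Consider a descendant $t$ of $s_0$ at distance $p$. Call $|w|$ and the rewards on the path from $s_1$ to $t$ its *local data*. We claim:

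1. If $p>b_i$, then $y_i(t)$ is a function of the local data and the coordinates $\Sigma_{i'}(w)$ with $i'\le i$.
2. If $i$ is a planner call and $p\ge b_i$, then $N_i(t)-\Sigma_i(w)$ is a function of the local data and the coordinates with $i'<i$.

The proof is by induction on $i$, and claim 1 is clear for $i=0$. For a backup, $b_i=b_{i-1}+1$, so the induction hypothesis applies to both $t$ and $t^-$.

For a planner call, $b_i=b_{i-1}$. The difference $N_i(t)-\Sigma_i(w)$ is the sum of the increments (9) at distances $b_i+1,\dots,p$. Each increment is a function of that node's view $y_{i-1}$. This proves claim 2, and claim 1 follows by applying it to $t^-$.

The claim has two consequences.

- **(a)** If two words have the same length and signature, then corresponding nodes of their tails have the same final view.
- **(b)** For a fixed length $|w|$ and a fixed bit $\omega$, the signature $\Sigma(w\omega)$ is an injective function of $\Sigma(w)$. Indeed, each coordinate is shifted by a function of the earlier coordinates, so the coordinates can be recovered in order.

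**Step 4: signatures rarely reveal the last bit.** Keep the transcript fixed. Let $\omega_1,\dots,\omega_J$ be independent fair bits, and put $S_j=\Sigma(\omega_1\cdots\omega_j)$. Write $\mathrm{Ent}$ and $I$ for entropy and mutual information in bits.

By (b), $\mathrm{Ent}(S_j\mid\omega_j)=\mathrm{Ent}(S_{j-1})$ for $j\ge2$. Also $\mathrm{Ent}(S_1\mid\omega_1)=0$. Hence
$$\sum_{j=1}^JI(S_j;\omega_j)=\mathrm{Ent}(S_J).$$

Put $D=16\ell J$. By (9), each coordinate of $S_J$ takes at most $5D(1-1/h)^{-D}/\eta$ values. Since $-\log_2(1-1/h)\le2/h$,
$$\frac1J\sum_{j=1}^JI(S_j;\omega_j)\le\frac{32k\ell}h+\frac kJ\log_2\frac{80\ell J}\eta\le0.035.\tag{10}$$
The last inequality holds for a large $J$ that does not depend on the transcript or on $n$.

Call a word ending in $0$ *exposed* if no word of the same length ending in $1$ has its signature. Let $f_j$ be the exposed fraction of the words of length $j$ that end in $0$. Then $S_j$ determines $\omega_j$ with probability at least $f_j/2$, so $I(S_j;\omega_j)\ge f_j/2$.

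Choose $v$ by picking a uniform length in $\{1,\dots,J\}$, and then a uniform word of that length ending in $0$. By (10), for every transcript, $v$ is exposed with probability at most $0.07$.

**Step 5: a bad tail goes unnoticed.** Under $\mu$, with probability $1-o(1)$, every good fiber has size within $n^{2/3}$ of its mean. Consider a transcript that arises in this way, and a word $v$ that is not exposed for it.

For a final view $y$, let $n_y$ be the number of states with that view. Let $\mu(y)$ and $\nu_v(y)$ be the masses of the types with that view. By (a), $\nu_v(y)>0$ implies $\mu(y)>0$. So the numbers $g_y=\nu_v(y)/\mu(y)-1$, defined when $\mu(y)>0$, satisfy $\sum_y\mu(y)g_y=0$. They are bounded independently of $n$.

The transcript is a product event, and $n_y=n\mu(y)+O(n^{2/3})$. Its log-likelihood ratio under $\mu_v$ against $\mu$ is therefore
$$\sum_yn_y\ln(1+\zeta g_y)=O(\zeta n^{2/3}+\zeta^2n)=o(1).$$

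Let $E$ be the event that the output takes *go* with positive probability. Averaging over transcripts, $v$ and the seed gives
$$\Pr_\mu(E)\le\mathbb E_v\Pr_{\mu_v}(E)+0.07+o(1)\le\delta+0.07+o(1),$$
where the last step uses safety.

For large $n$, some assignment of good types with nonempty fibers thus has $\Pr(E)\le\delta+0.1$. On that instance $\rho_R\ge\rho_B+H/7$, and outside $E$ the output has return $\rho_B$. ∎

### A.7 Proof of Theorem 5

Use the tree of Appendix A.6 with $h=H$, and make the following changes.

- Replace $x_0$ by a known failure state.
- Draw types from a fixed distribution supported on all types, in which the tip of $w$ has probability proportional to $2^{-|w|}$.
- At tip states, let the second action give reward $0$ and lead to $\bot$. The baseline takes this action.
- Let $p_0$ be uniform on the tip states, which can be recognized from their initial views.

Let $P^\star$ mix every simulator row with weight $\alpha$ on the failure state. Values are constant on every successor fiber, so by Lemma 1 this is a worst case for every policy.

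At a tip of type $t$, the two actions have true values $R(t)+\rho_B$ and $\rho_B$, where $\rho_B=-\gamma\alpha H/(1-\lambda)$. By (8), the first action is better exactly when the word ends in $1$. Choosing the wrong action costs at least $0.03/(1-\lambda)\ge0.12\ell$.

No state leads to a tip, and calls can be answered exactly for the new action and the failure state. So Steps 2–4 apply unchanged.

The probability with which the output takes the first action is a function on states that is determined by the final transcript. By the sampling argument in Step 2, its mean on each tip fiber is, in probability, within $o(1)$ of a function of the final view. By (a), that view depends only on $|w|$ and $\Sigma(w)$.

Draw $w$ with uniform length and uniform bits. By (10), its last bit has conditional entropy at least $0.965$ given $|w|$ and $\Sigma(w)$. Fano's inequality then shows that every randomized guess based on these data errs with probability at least $0.35$.

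The fiber frequencies converge to their probabilities, so the expected loss relative to $\rho_R$ is at least $(0.35-o(1))\cdot0.12\ell$. For large $n$, some assignment of types with nonempty fibers has expected loss at least $\ell/25$. Finally, $\ell\ge H/(2000(k+1))$, which gives the stated bound. ∎
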